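# Stable Roommates with Strictly Single-Peaked Preferences and Few Mutual Admirers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A roommates instance with complete single-peaked preferences has a stable matching if every agent is narcissistic, that is, ranks itself first. We ask how much narcissism is needed for tractability. Call an agent a *mutual admirer* if it and some other agent each find the other at least as good as themselves. We consider complete preferences that are *strictly* single-peaked, so that ties occur only across the peak. For $n$ agents, $k$ of them mutual admirers, we decide whether a stable matching exists, and find one of minimum cost, in $(k+2)^{O(\sqrt k)}n^{O(1)}$ time. The Exponential Time Hypothesis excludes $2^{o(\sqrt k)}n^{O(1)}$ time. If all agents in such a profile are narcissistic, then the stable matchings can be counted with $O(n^4)$ arithmetic operations. Strictness is needed: for complete single-peaked preferences with arbitrary ties, one non-narcissistic agent makes the existence problem NP-complete.

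## 1 Introduction

In the Stable Roommates problem, an even number $n$ of agents rank each other. The task is to pair them up so that no two agents strictly prefer each other to their partners. Such a *stable matching* need not exist [14]. Its existence can be decided in $O(n^2)$ time if there are no ties [16], and is NP-complete to decide otherwise [22]. Finding a stable matching of minimum cost is NP-hard even without ties [12].

Preferences often stem from a single criterion, such as room temperature or playing strength, and are then *single-peaked*. Bartholdi and Trick [3] showed that complete single-peaked preferences without ties admit a stable matching if they are also *narcissistic*: every agent's ideal partner is a copy of itself. Bredereck, Chen, Finnendahl, and Niedermeier [5] extended this to preferences with ties.

Narcissism is plausible for room temperatures, but a chess player may well want a stronger training partner. A single such agent can destroy all stable matchings (Example 2.3). We therefore ask:

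> How does the complexity of Stable Roommates with single-peaked preferences depend on the number of agents that are not narcissistic?

The answer depends on which ties are allowed. If ties occur only across the peak, then the problem is fixed-parameter tractable, with a subexponential dependence on a parameter that may be much smaller. An agent that likes another at least as much as itself matters only if the feeling is mutual. If arbitrary ties are allowed, then one non-narcissistic agent suffices for NP-completeness.

**Related work.** The algorithms of [3, 5] repeatedly match two agents that like each other best. They return one stable matching and neither optimize nor count. Thraves Caro and Tomasi [23] relate narcissistic profiles without ties to Robinson matrices. Chung [8] proves existence in a single-peaked model in which agents reject partners that are further from their ideal than they are themselves. Künnemann et al. [18] verify stability for single-peaked preferences in $O(n\log n)$ time. Like them, we use that the agents preferred to a partner form an interval. Wen et al. [24] solve the forced-pair and minimum-regret problems for marriage with ties on a Euclidean line. Cheng and Rosenbaum [7] find optimal stable roommate matchings without ties in fixed-parameter time, the parameter being a distance to marriage instances.

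We draw pairs of agents as shapes in the plane, much as max point-tolerance graphs are drawn with L-shapes [6]. Two known algorithms pack disjoint curves in the plane. That of Keil et al. [17] takes polynomial time if all curves touch the outer boundary. With our drawing, and after guessing the pairs among the $k$ mutual admirers, it would give $k^{O(k)}n^{O(1)}$ time. That of Marx and Pilipczuk [20] would give $n^{O(\sqrt n)}$ time. Our bound implies both. Its proof uses Baker's layering technique [2] and a recursion in the style of Arnborg et al. [1].

**Paper structure and our contributions.** Section 2 introduces the preference domains. Section 3 counts and optimizes stable matchings of narcissistic, strictly single-peaked profiles. Section 4 contains the main algorithm. Section 5 shows that its dependence on $k$ is optimal up to a logarithmic factor in the exponent under the Exponential Time Hypothesis (ETH), and that strictness cannot be dropped. Table 1 gives an overview.

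| | strictly single-peaked | single-peaked |
|---|---|---|
| all agents narcissistic | always solvable [5]; **minimum cost and counting in $O(n^4)$** [T. 3.3] | always solvable [5]; **minimum cost NP-hard** [T. 5.2] |
| all but one narcissistic | **existence and minimum cost in P** [T. 4.1] | **existence NP-complete** [T. 5.2] |
| $k$ mutual admirers | **existence and minimum cost in $(k+2)^{O(\sqrt k)}n^{O(1)}$** [T. 4.1], **not in $2^{o(\sqrt k)}n^{O(1)}$ under ETH** [T. 5.4] | **existence NP-complete for $k=0$** [T. 5.2] |

*Table 1: Complete preferences, ties allowed. Bold entries are proved here.*

## 2 Basic concepts and first observations

### 2.1 Preferences and stable matchings

Let $V=\{1,\dots,n\}$ with $n$ even. A *profile* gives each agent $i$ a weak order $\succeq_i$ on all of $V$, including $i$ itself. Thus all profiles in this paper are complete. We write $\succ_i$ for strict preference and $\sim_i$ for ties, and "prefers" always means strictly.

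A *matching* $M$ partitions $V$ into pairs, and $M(i)$ is the partner of $i$. Distinct agents $i,j$ *block* $M$ if $j\succ_i M(i)$ and $i\succ_j M(j)$. The matching is *stable* if no pair blocks it. Given non-negative integer costs $c(\{i,j\})$, the cost of a matching is the total cost of its pairs. This covers egalitarian cost as well as forced and forbidden pairs. Running times count arithmetic operations.

### 2.2 Properties of profiles

**Definition 2.1.** Agent $i$ *admires* $j\ne i$ if $j\succeq_i i$. It is *narcissistic* if it admires nobody. It is a *mutual admirer* if it admires some agent that admires $i$. We write $A$ for the set of mutual admirers and $k=|A|$.

Clearly, $k$ is at most the number of non-narcissistic agents.

**Definition 2.2.** Let $<$ be a linear order on $V$, the *axis*. With respect to this axis, a profile is

- *single-peaked* [5] if $x\succ_i y$ implies $y\succeq_i z$, for all $i$ and all $x<y<z$;
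- *strictly single-peaked* if $x\succeq_i y$ implies $y\succ_i z$, for all $i$ and all $x<y<z$;
- *tie-sensitive single-crossing* [5] if, for all $x\neq y$, the agents preferring $x$ to $y$, the indifferent agents, and the agents preferring $y$ to $x$ appear along the axis in this order or its reverse.

Strict single-peakedness is Black's classical notion (see [13]), except that two neighbors may share the top. It holds whenever distinct points on a line are ranked by their distance to an ideal point. Without ties, it coincides with single-peakedness.

**Example 2.3.** Give the agents distinct strengths, and let each rank by distance to an ideal strength that is at least its own. Agents then admire only stronger agents, so $k=0$ however many of them are non-narcissistic.

For strengths $0,10,11,13$ and ideals $0,13,11,13$ there is no stable matching. Agents $2,3,4$ rank agent $1$ last, and their favorite partners are $4,2,3$, respectively. Whoever is matched to agent $1$ blocks with the agent whose favorite it is.

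### 2.3 Observations

For agents $i,j$, let
$$E_i(j)=\{j\}\cup\{y\in V: y\succ_i j\}.$$

**Proposition 2.4.**

1. A profile is strictly single-peaked with respect to an axis if and only if $E_i(z)\cup\{x\}$ is an interval of the axis whenever $x\succeq_i z$. In particular, each $E_i(z)$ is then an interval.
2. A narcissistic, tie-sensitive single-crossing profile is strictly single-peaked with respect to the same axis.

*Proof.* (1) Under strict single-peakedness, an agent lying between two members of the set is preferred to one of them, and hence to $z$. Conversely, let $y$ lie strictly between two agents, named $x$ and $z$ so that $x\succeq_i z$. The interval property gives $y\succ_i z$.

(2) Let $x<y$. Agent $x$ prefers $x$ to $y$, and agent $y$ prefers $y$ to $x$. So all agents $i\le x$ prefer $x$ to $y$, and all agents $i\ge y$ prefer $y$ to $x$. For $x<y<z$, we get $y\succ_i z$ if $i\le y$, and $y\succ_i x$ if $i\ge y$. ∎

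By (1), an axis can be found in $O(n^4)$ time with a consecutive-ones test [4], as in [3]. In Sections 3 and 4 we take the axis to be $1<\dots<n$.

Statement (2) seems to conflict with a four-agent example in [5], where every agent ties the other three. That profile is not tie-sensitive single-crossing, since each pair of agents would have to occupy the two ends of the axis.

## 3 Narcissistic preferences

In this section, the profile is narcissistic and strictly single-peaked. It may have exponentially many stable matchings. For instance, let $6t$ equally spaced agents rank each other by distance. Each successive group of six can independently use the pattern $12,34,56$ or the pattern $14,23,56$.

Consider a pair $p=\{a,b\}$ with $a<b$. The interval $E_a(b)$ contains $a$. It ends at $b$, because $a\succ_a b$ implies $b\succ_a z$ for $z>b$. So we can write $E_a(b)=[\ell_p,b]$ and, symmetrically, $E_b(a)=[a,r_p]$. We call $[\ell_p,r_p]$ the *range* of $p$. The pair $p$ *reaches* a disjoint pair $q$ if its range contains an agent of $q$.

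**Lemma 3.1.** A matching is stable if and only if no two of its pairs reach each other.

*Proof.* If two agents block, then their pairs reach each other. Conversely, let $p=\{a,b\}$ and $q=\{c,d\}$ reach each other, where $a<b$ and $a<c<d$.

If $b<c$, then $r_p\ge c$ and $\ell_q\le b$, so $b$ and $c$ block. If $c<b<d$, then $b$ and $c$ block as well. If $d<b$, then both $a$ and $b$ prefer both $c$ and $d$ to their partners. Since $q$ reaches $p$, one of these preferences is returned. ∎

In a family of disjoint pairs, a pair is *free* if no other pair reaches it.

**Lemma 3.2.** A non-empty family of disjoint pairs in which no two reach each other has a free pair.

*Proof.* Crossing pairs reach each other, so no two pairs cross. If $q$ is nested in $p$, then $p$ reaches $q$, so the range of $q$ lies strictly between the agents of $p$. Hence an outermost pair can be reached only by outermost pairs.

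List the outermost pairs as $p_1,\dots,p_t$ from left to right. Let $s$ be the least index such that $p_s$ is not reached from the right. Suppose that $p_u$ reaches $p_s$ for some $u<s$. By the choice of $s$, some $p_v$ with $v>u$ reaches $p_u$. If $v>s$, then $p_v$ also reaches $p_s$. If $v\le s$, then $p_u$ and $p_v$ reach each other. Both are impossible, so $p_s$ is free. ∎

**Theorem 3.3.** Given a narcissistic, strictly single-peaked profile and a set of forbidden pairs, one can count the stable matchings that avoid these pairs with $O(n^4)$ operations. If there is one, a cheapest one can be found within the same bound.

*Proof.* For $0\le x<y\le n+1$, let $\mathcal F(x,y)$ consist of the partitions of $\{x+1,\dots,y-1\}$ into allowed pairs such that all ranges lie strictly between $x$ and $y$ and no two pairs reach each other. By Lemma 3.1, we have to count $\mathcal F(0,n+1)$.

Let $F(x,y;z)$ be the number of members of $\mathcal F(x,y)$ in which the right agent of every free pair is at least $z$. Put $F(x,y)=F(x,y;0)$. Then $F(x,x+1;z)=1$, and for $y>x+1$ we claim
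$$F(x,y;z)=\sum_{p}F(x,a;\ell_p)\,F(a,b)\,F(b,y).$$
The sum runs over the allowed pairs $p=\{a,b\}$ with $a<b$, $x<\ell_p$, $r_p<y$, and $b\ge z$.

If $p$ is free in a member of $\mathcal F(x,y)$, then all other ranges avoid $a$ and $b$. The other pairs therefore split into members of $\mathcal F(x,a)$, $\mathcal F(a,b)$, and $\mathcal F(b,y)$. Conversely, any three such members form, together with $p$, a member of $\mathcal F(x,y)$ in which $p$ is free.

A free pair of the first part stays free exactly if its right agent is less than $\ell_p$. So the summand counts the members whose leftmost free pair is $p$. By Lemma 3.2, every member has a leftmost free pair, and the claim follows.

For fixed $x,y$, the $O(n^2)$ summands do not depend on $z$. Grouping them by $b$ and taking suffix sums gives all values $F(x,y;z)$ with $O(n^2)$ operations. To minimize cost, replace sums by minima and products by sums, start from the value $0$, and add $c(p)$ to each term. ∎

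**Corollary 3.4.** For a tie-sensitive single-crossing profile with $d$ non-narcissistic agents, $O(n^{d+4})$ operations suffice to count the stable matchings and to find a cheapest one if any exists.

*Proof.* Try all ways of giving partners to these $d$ agents, and discard those with a blocking pair among the agents matched so far. Forbid a pair of remaining agents if matching them would make one of them block with an agent already matched. By Proposition 2.4(2), Theorem 3.3 applies to the remaining agents. ∎

## 4 Preferences with few mutual admirers

We now prove the main result. The degree of the polynomial is large, and we make no attempt to reduce it.

**Theorem 4.1.** Given a strictly single-peaked profile with $k$ mutual admirers, one can find a stable matching of minimum cost, or determine that there is none, in $(k+2)^{O(\sqrt k)}n^{O(1)}$ time.

We turn stable matchings into packings of shapes in a triangular grid. A shape touches the diagonal of the grid unless its two agents admire each other. Every stable matching then has a packing that can be cut apart along *walls* with descriptions of only $O(\log n+\sqrt k\log(k+2))$ bits. The algorithm tries all walls.

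### 4.1 Stable matchings as packings

Let $H$ be the graph on the points $(x,y)$ with $x,y\in\frac12\mathbb Z$ and $0<x\le y<n+1$, where points at distance $\frac12$ are adjacent. It is connected and planar, and its *diagonal* vertices $(t,t)$ lie on the outer face. The *track* of agent $i$ is the path with vertices
$$\gamma_i(t)=(\min\{i,t\},\max\{i,t\}),\qquad t\in\tfrac12\mathbb Z,\quad 0<t<n+1.$$
It runs horizontally to $(i,i)$ and then vertically. The tracks of distinct agents $i$ and $j$ share only the vertex $\gamma_i(j)=\gamma_j(i)$.

A *window* is a set $\{t\in\frac12\mathbb Z:\alpha<t<\beta\}$ with integer *ends* $0\le\alpha<\beta\le n+1$. A *fence* for a pair $\{i,j\}$ is given by windows $J_i\supseteq E_i(j)$ and $J_j\supseteq E_j(i)$. We treat it as the vertex set $\gamma_i(J_i)\cup\gamma_j(J_j)$, labeled with these data. It is connected, since both parts contain $\gamma_i(j)$.

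**Lemma 4.2.** Disjoint fences belong to disjoint pairs. A matching is stable if and only if its pairs have pairwise disjoint fences.

*Proof.* For the first statement, we show that windows containing $E_i(j)$ and $E_i(j')$ intersect. If these two sets are disjoint, then $j$ and $j'$ are tied at the top of $\succeq_i$. They are neighbors by Proposition 2.4(1), so both windows contain $(j+j')/2$.

If $i$ and $j$ block $M$, then any fences for their pairs share $\gamma_i(j)$. Conversely, let $M$ be stable. For each $i$, choose the window whose integer points are exactly the interval $E_i(M(i))$. A vertex shared by two fences would be some $\gamma_i(j)$, where $i$ and $j$ are in different pairs, $j\in E_i(M(i))$, and $i\in E_j(M(j))$. These agents would block. ∎

### 4.2 Decomposing a packing

A fence is *simple* if its two agents and its four window ends all belong to $A\cup\{0,n+1\}$. There are at most $(n+2)^6$ fences, and at most $(k+2)^6$ simple ones.

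Let $h=\lfloor\sqrt k\rfloor+1$. A *wall* is a set of at most $73h$ pairwise disjoint fences, at most $72$ of which are not simple. The number of walls is $(k+2)^{O(\sqrt k)}n^{O(1)}$.

Fix a stable matching $M$. Among the families of disjoint fences for its pairs, choose a family $\mathcal T$ of maximum total window length, and let $J_i$ be the window of agent $i$. A vertex is *covered* if it lies in a fence of $\mathcal T$. A *room* is a component of the subgraph of $H$ induced by the uncovered vertices.

**Lemma 4.3.**

1. If an agent $j$ is an end of $J_i$, then $\gamma_i(j)$ lies in the fence of $j$, and this fence is adjacent to that of $i$.
2. Every room is adjacent to at most four fences.

*Proof.* (1) If $\gamma_i(j)$ were uncovered, we could move this end of $J_i$ outward by one. That adds only $\gamma_i(j)$ and one vertex lying on no other track, which contradicts maximality. So $\gamma_i(j)$ is covered. As $j\notin J_i$, we get $j\ne i$ and $\gamma_i(j)\in\gamma_j(J_j)$. Also $j\neq M(i)$, because $M(i)\in J_i$.

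(2) By (1), if a vertex lies in $\gamma_i(J_i)$, then its neighbors on the track of $i$ are covered. This gives the following fact, and its analogue with the two directions exchanged:

> (∗) If a covered vertex $(x,y)$ has an uncovered horizontal neighbor, then $x$ is an agent, the vertex lies in $\gamma_x(J_x)$, and its vertical neighbors are covered.

In particular, no 4-cycle of $H$ has exactly one covered vertex.

Let $R$ be a room. Let $Q\subseteq R$ be an inclusion-maximal non-empty set of the form $V(H)\cap([x_1,x_2]\times[y_1,y_2])$. We take the box to be the bounding box of $Q$, so $x_1\le y_1$ and $x_2\le y_2$.

Pushing one side of the box outward by $\frac12$ adds a possibly empty straight path to $Q$. The four paths obtained in this way consist exactly of the neighbors of $Q$. Two consecutive vertices of such a path form a 4-cycle with two vertices of $Q$. So each path is entirely covered or entirely uncovered, and by maximality it is covered. Hence $Q=R$. By (∗) and its analogue, each of the four paths lies in a single fence. ∎

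Let $K$ be the graph on $\mathcal T$ in which two fences are joined if they are adjacent in $H$ or adjacent to a common room.

A *tree decomposition* of a graph assigns vertex sets, called *bags*, to the nodes of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. We use the following theorem, which goes back to Robertson and Seymour [21] and Eppstein [11]; see Dujmović et al. [10].

> If $G$ is a connected planar graph and $o$ is a vertex of $G$, then $G$ has a tree decomposition in which every bag contains at most three vertices at each distance from $o$.

**Lemma 4.4.** The graph $K$ has a tree decomposition in which every bag is a wall.

*Proof.* Add to $H$ a vertex $o$ adjacent to all diagonal vertices, and contract every fence and every room. The resulting graph $G$ is connected and planar. The *depth* of a vertex of $G$ is its distance from $o$.

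If $i$ and $M(i)$ do not admire each other, then one of them, say $i$, prefers itself to its partner. Then $i\in J_i$, so their fence contains $(i,i)$ and has depth one. Thus the fence of every agent outside $A$ has depth one. It follows that at most $k/2$ fences have depth greater than one. By Lemma 4.3(1), it also follows that every fence of depth at least three is simple.

Take the tree decomposition of $G$ from the theorem above. In every bag, delete $o$ and replace each room by the fences adjacent to it. Every edge of $K$ now lies in a bag. The nodes holding a fence $T$ are those that held $T$ or a room adjacent to $T$, and they form a subtree. So this is a tree decomposition of $K$.

The fences of depth $d$ in a new bag come from at most nine old vertices, of depths $d-1$, $d$, and $d+1$. By Lemma 4.3(2), there are at most $36$ such fences.

For $b\ge0$, let *band* $b$ consist of the fences of depth $2b+1$ or $2b+2$. Each bag has at most $72$ fences per band. Each edge of $K$ lies within a band or joins consecutive bands. All non-simple fences are in band $0$, and the other bands have at most $k/2$ fences in total. So for some $r\in\{1,\dots,h\}$, the union $Z$ of the bands $r,r+h,r+2h,\dots$ has at most $h$ fences, all of them simple.

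The graph $K-Z$ splits into parts of at most $h$ consecutive bands, with no edges between different parts. For each part, take a copy of the decomposition restricted to that part. Add $Z$ to all bags, and join the trees arbitrarily into one tree. The result is a tree decomposition of $K$. Each bag has at most $72h+h$ fences, and at most $72$ of them lie in band $0$. ∎

### 4.3 The algorithm

*Proof of Theorem 4.1.* Let $L$ exceed the total cost of all pairs. Give each fence for $\{i,j\}$ the positive weight $w=L-c(\{i,j\})$. Of two families of disjoint fences with different sizes, the larger is heavier.

For a wall $X$, let $\mathcal R(X)$ be the set of components of $H-\bigcup X$, viewed as vertex sets. A *region* is a member of $\mathcal R(X)$ for some wall $X$. The empty wall shows that $V(H)$ is a region. For all regions $R$, in order of increasing size, compute
$$f(R)=\max_{X\text{ a wall}}\Bigg(\sum_{T\in X,\ T\subseteq R}w(T)\;+\sum_{R'\in\mathcal R(X),\ R'\subsetneq R}f(R')\Bigg).\tag{1}$$

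**Running time.** Every wall gives $O(n^2)$ regions. The total time is therefore quadratic in the number of walls, times a polynomial in $n$.

**Soundness.** For each $X$, the fences and regions in (1) are pairwise disjoint subsets of $R$. By induction, $f(R)$ is the weight of a family of disjoint fences inside $R$. We store such a family along with $f(R)$.

**Completeness.** Let $M$ be a stable matching, and let $\mathcal T$ and $K$ be as in Section 4.2. Take the tree decomposition from Lemma 4.4. We show that $f(V(H))\ge w(\mathcal T)$.

For a bag $B$ and a component $C$ of $K-B$, let $R(C)$ be the union of the fences in $C$ and the rooms adjacent to them. This set is connected and avoids $\bigcup B$. Each of its neighbors in $H$ lies in a fence outside $C$ that is joined to $C$ in $K$, and hence in a fence of $B$. So $R(C)\in\mathcal R(B)$. Different components give different regions.

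We prove $f(R(C))\ge w(C)$ for all such $B$ and $C$, by induction on $|C|$. The nodes whose bags meet $C$ form a subtree. Let $B'$ be the bag in this subtree that is closest to $B$. Every neighbor of $C$ in $K$ lies in $B$ and in some bag of the subtree, so it lies in $B'$. Thus $C\setminus B'$ is a union of components $C_1,\dots,C_t$ of $K-B'$.

Since $B'$ meets $C$, we have $C_s\subsetneq C$ and $R(C_s)\subsetneq R(C)$ for all $s$. Taking $X=B'$ in (1) gives
$$f(R(C))\ \ge\ w(C\cap B')+\sum_{s}f(R(C_s))\ \ge\ w(C).$$
Finally, take $R=V(H)$ in (1) and let $X$ be any non-empty bag. This gives $f(V(H))\ge w(\mathcal T)$.

**Output.** Consider the family stored for $V(H)$. By Lemma 4.2, it has at most $n/2$ fences, and if it has exactly $n/2$, then their pairs form a stable matching. By completeness, it is at least as heavy as the family of any stable matching. So it yields a cheapest stable matching if one exists, and it has fewer than $n/2$ fences otherwise. ∎

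## 5 Lower bounds

Both reductions start from the same formulas. Call a CNF formula *tame* if its incidence graph is planar, every clause has two or three distinct variables, and every variable has one negative and one or two positive occurrences.

Planar 3-SAT is NP-complete [19], and under ETH it has no $2^{o(\sqrt N)}$-time algorithm for formulas of size $N$ [9, Chapter 14]. The same holds for tame formulas, by a standard transformation of linear size. First eliminate unit clauses and pure literals. Then replace each variable by one copy per occurrence, and join the copies by a cycle of implications that follows the planar embedding. Finally, negate variables where necessary.

Both reductions also use a gadget based on the unsolvable instance of Gale and Shapley [14]. The axis begins with $s_1<s_2<s_3<a$ and continues with an even number of *core* agents. With $[\mathrm{core}]$ listing these from left to right, the preferences are
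$$\begin{aligned}
s_1&:\ s_3\succ s_2\succ s_1\succ a\succ[\mathrm{core}], &\qquad s_2&:\ s_2\succ s_1\succ s_3\succ a\succ[\mathrm{core}],\\
s_3&:\ s_3\succ a\succ s_2\succ s_1\succ[\mathrm{core}], & a&:\ a\succ[\mathrm{core}]\succ s_3\succ s_2\succ s_1.
\end{aligned}$$
These four orders are strictly single-peaked, and only $s_1$ is not narcissistic. The list of every core agent ends with $s_3\succ s_2\succ s_1$, which we omit below. A matching of the core is *good* if it is stable within the core and no core agent prefers $a$ to its partner.

**Lemma 5.1.** The whole profile has a stable matching if and only if the core has a good matching.

*Proof.* Suppose that a stable matching does not contain $\{s_3,a\}$. Some $s_t$ is matched outside $\{s_1,s_2,s_3\}$, and it prefers both other members of this set to its partner. Apart from the option $\{s_3,a\}$, the favorite partners of $s_1,s_2,s_3$ are $s_3,s_1,s_2$. So $s_t$ blocks with the agent whose favorite it is.

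Hence $\{s_3,a\}$ is matched, and then so is $\{s_1,s_2\}$. Since $a$ prefers every core agent to $s_3$, the remaining pairs form a good matching.

Conversely, add these two pairs to a good matching. Agents $s_2$ and $s_3$ have their favorite partners, $s_1$ would leave only for $s_3$, and no core agent would leave for $a$. ∎

### 5.1 One non-narcissistic agent

**Theorem 5.2.** Stable Roommates is NP-complete for single-peaked profiles with ties in which all agents but one are narcissistic. For narcissistic single-peaked profiles with ties, it is NP-complete to decide whether some stable matching contains a given pair.

*Proof.* Both problems are in NP. Take a tame formula with clauses $C_1,C_2,\dots$

**Construction.** List the literal occurrences as $u_1,\dots,u_m$, so that those of each variable are consecutive and the negative one comes second among them. Complementary occurrences are then neighbors. The core is
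$$u_1<\dots<u_m<w_1<\dots<w_m.$$
Cut $w_1,\dots,w_m$ into consecutive blocks $W_1,W_2,\dots$ with $|W_t|=|C_t|$, and let $z_t$ be the last agent of $W_t$.

Every core agent ranks itself first. An occurrence $u_i$ in clause $C_t$ continues with three classes of tied agents:

1. the agents strictly between $u_i$ and $z_t$, together with $u_{i-1}$ if it is complementary to $u_i$;
2. the agents $z_t$ and $a$, and the remaining $u_j$ with $j<i$;
3. the agents to the right of $z_t$.

Agent $w_j$ continues with two classes. The first consists of $a$ and the core agents to its left, and the second of the agents to its right. In every list, each union of initial classes is an interval, so the profile is single-peaked.

**Correctness.** In a good matching, each $w_j$ has its partner on its left. So no two $w$-agents are partners, and the $u$-agents are matched to the $w$-agents. The occurrences in $C_t$ have their partners in $W_1\cup\dots\cup W_t$. By induction on $t$, they are matched onto $W_t$.

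Call the partner of $z_t$ *selected*. Two complementary selected occurrences would lie in each other's first class and would block. Thus all selected literals can be made true, which satisfies the formula.

Conversely, take a satisfying assignment and select one true occurrence in each $C_t$. Match it to $z_t$, and match the other occurrences to the rest of $W_t$. No core agent prefers $a$ to its partner, and only selected agents can improve. If selected agents $u_j$ and $u_i$ with $j<i$ blocked, then $u_j$ would lie in the first class of $u_i$. They would be complementary, although both are true. So the matching is good, and Lemma 5.1 gives the first statement.

For the second statement, delete $s_1$ and $s_2$. The profile becomes narcissistic. Its stable matchings containing $\{s_3,a\}$ correspond exactly to the good matchings. ∎

### 5.2 The square root is necessary

We need a suitable drawing of the formula. Edges of the incidence graph are called positive or negative, like their occurrences. The acyclicity argument below is that of Guibas and Yao [15].

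**Lemma 5.3.** A tame formula can be transformed in polynomial time into an equisatisfiable tame formula of linear size, with distinct *heights* for its variables and clauses and a linear order on its edges, such that:

1. every clause is higher than its variables;
2. the negative edge of each variable is the last of its edges;
3. if the height of a vertex $v$ is strictly between those of the ends of an edge $e$, then $e$ precedes all edges at $v$ or follows all of them.

*Proof.* Start with a planar straight-line drawing without horizontal edges. In a small disk around each vertex, reroute its two or three edges, using $O(1)$ non-horizontal segments and no crossings. At a clause, make them arrive from below. At a variable, make them leave upward with the negative edge rightmost. This is possible because a cyclic order can be cut at any position.

Follow an edge from its variable to its clause $C$, and let $\lambda$ be its literal. The edge starts and ends rising, so its local extrema alternate as maximum, minimum, …, maximum, minimum. If there are $t\ge1$ minima, turn them into new variables $y_1,\dots,y_t$. Turn the maxima into the clauses
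$$(\lambda\vee\neg y_1),\ (y_1\vee\neg y_2),\ \dots,\ (y_{t-1}\vee\neg y_t),$$
and replace $\lambda$ in $C$ by $y_t$. The new clauses say $y_t\Rightarrow\dots\Rightarrow y_1\Rightarrow\lambda$, so the formulas are equisatisfiable. Negate each $y_j$ whose negative edge is not the right one, and perturb the heights to make them distinct. Now every edge rises strictly from a variable to a clause.

Say that $e$ is *left of* $e'$ if some horizontal line meets their interiors in this order. As edges do not cross, this relation is asymmetric. Suppose that it has a cycle, and take a shortest one. On it, choose an edge whose upper end is lowest. A horizontal line just below this end also meets its predecessor and its successor on the cycle. So the predecessor is left of the successor, which gives a shorter cycle.

Hence the relation extends to a linear order. This order satisfies (2) and (3), as one sees on horizontal lines close to each vertex. ∎

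**Theorem 5.4.** Under ETH, Stable Roommates for strictly single-peaked profiles with ties cannot be decided in $2^{o(\sqrt n)}$ time. Hence it cannot be decided in $2^{o(\sqrt k)}n^{O(1)}$ time.

*Proof.* Take a formula of size $N$ as in Lemma 5.3.

**Agents.** The core consists of a set $W$, followed on the axis by a set $U$. The set $U$ contains the edges in their linear order. For every variable $x$, it also contains two agents $g_x<g'_x$, placed directly after the negative edge of $x$.

The set $W$ consists of one block $W_v$ for each vertex $v$, in order of increasing height. Each block has a counterpart $U_v\subseteq U$ of the same size:

- For a variable $x$, let $W_x=\{x^+<x^-\}$ and $U_x=\{g_x,g'_x\}$.
- For a clause $C$ with edges $e_1<\dots<e_q$, where $q\in\{2,3\}$, let $W_C=\{C^1<\dots<C^q\}$ and $U_C=\{e_1,\dots,e_q\}$.

The *target* of an edge at $x$ is $x^+$ if the edge is positive, and $x^-$ otherwise.

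**Preferences.** To *go left to $z$* means to append the agents to the left of those listed so far, one at a time, up to and including $z$. The lists of the agents in $U$ begin as follows, and then go right to the end of the axis.

- Agents $g_x$ and $g'_x$ start with $x^+\sim x^-$ and go left to $a$.
- An edge of $C$ starts with $C^1\sim\dots\sim C^{q-1}$, goes left to its target, lists $C^q$, and goes left to $a$.

The lists of the agents in $W$ begin as follows, then go right to the end of the axis, and then go left to $a$.

- Agent $x^-$ starts with $g_x$, then lists the negative edge of $x$, and then $g'_x$.
- Agent $x^+$ starts with $g_x$, goes left to the first edge of $x$, and then lists $g'_x$.
- For $t<q$, agent $C^t$ lists the agents strictly between $e_t$ and $e_{t+1}$ from left to right, and then $e_t\sim e_{t+1}$.
- Agent $C^q$ lists the agents from $e_1$ to $e_q$, from left to right.

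Every list starts with one agent or two tied neighbors. Each later step extends the listed interval by at most one agent on each side. So the profile is strictly single-peaked. It has $O(N)$ agents.

**From a good matching to an assignment.** An agent of $U_v$ ranks only agents of $W_v$ and of earlier blocks above $a$. By induction on the height, a good matching therefore matches $U_v$ onto $W_v$ for every $v$.

In each clause $C$, call the edge matched to $C^q$ *selected*. It prefers its target to its partner. Suppose that a positive edge and the negative edge of $x$ are both selected. One of $x^+$ and $x^-$ is matched to $g'_x$, and it blocks with the selected edge whose target it is. So the selected literals are consistent, and the formula is satisfiable.

**From an assignment to a good matching.** In each clause $C$, select a true edge and match it to $C^q$. Match the other edges, in order, to $C^1,\dots,C^{q-1}$. Then each $C^t$ with $t<q$ gets $e_t$ or $e_{t+1}$. Match $g_x$ to $x^+$ if $x$ is true and to $x^-$ otherwise, and match $g'_x$ to the other agent of $W_x$.

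No core agent prefers $a$ to its partner. Agents of $W$ prefer only agents of $U$ to their partners, and within $U$ only selected edges can improve. Let $e$ be a selected edge between $x$ and $C$, and let $z$ be an agent that $e$ prefers to $C^q$. There are four cases.

1. If $z=C^t$ with $t<q$, then $z$ prefers to its partner only agents strictly between two consecutive edges of $C$.
2. If $z\in W_v$ with $v$ strictly between $x$ and $C$ in height, then every edge that $z$ prefers to its partner lies in the interval from the first to the last edge at $v$. By Lemma 5.3(3), $e$ lies outside this interval.
3. If $z$ is the target of $e$, then $z$ has its favorite partner $g_x$, because the literal of $e$ is true.
4. If $z=x^-$ and $e$ is positive, then $z$ prefers at most $g_x$ and the negative edge of $x$ to its partner.

In no case do $e$ and $z$ block, so the matching is good. The theorem follows from Lemma 5.1, since $k\le n=O(N)$. ∎

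## 6 Conclusion

For complete, strictly single-peaked preferences, Stable Roommates and its minimum-cost version are solvable in polynomial time as long as no two agents admire each other. With $k$ mutual admirers, the running time grows by a factor of $(k+2)^{O(\sqrt k)}$. With arbitrary ties, the guarantee for narcissistic profiles gives way to NP-completeness after a single exception.

We leave three questions open. First, can the factor $\log k$ between the exponents in Theorems 4.1 and 5.4 be removed? Second, can stable matchings be counted within the time bound of Theorem 4.1? Third, does Theorem 5.2 hold for profiles that are also single-crossing in the weaker sense of [5], where ties may be broken freely? For the tie-sensitive notion, Corollary 3.4 rules this out unless P = NP.
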